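# Cross-Talk in AMlet: When Permuted Wavelet Bases Keep the Components of an Additive Model Apart

Claude

*Autonomous unpublished manuscript*

AMlet fits an additive model by $\ell_1$ penalized least squares on a union of wavelet bases, one for each ordering of the sample. A feature of one component can therefore be credited to another. We measure this cross-talk against the oracle that applies Waveshrink to each component with the others known. The number of covariates is fixed and the noise is Gaussian. The design is random, without concurvity, and has pairwise copula densities in $L^p$ for some $p>2$. At the universal threshold, with high probability and simultaneously for all signals, the discrepancy is at most an arbitrarily small fraction of the oracle's loss, plus a nearly parametric term and the energy of the signal in a bounded number of finest levels. It is measured by squared error for the fitted sum and by Huber's loss for the components.

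Exact separation is lost when the signal-to-noise ratio is too *high*. Suppose the covariates are independent. If the total variation of the components is negligible compared with the threshold, AMlet agrees with the oracle up to a vanishing error and discards the irrelevant covariates. For Haar wavelets and step functions with $J$ jumps, the probability of using no false wavelet tends to $\{(3-\sqrt2)/2\}^J$ when the threshold becomes negligible compared with the jumps. In that setting, raising the threshold at the finest levels restores the limit one.

Key Words: Additive models; Concurvity; Expander; Lasso; Oracle property; Universal threshold; Variable selection; Wavelet.

## 1 Introduction

We start from the additive regression model
$$Y_n=\sum_{q=1}^Q f_q(X_{nq})+\epsilon_n,\qquad n=1,\ldots,N,\tag{1}$$
whose components can be estimated at univariate rates (Stone, 1985). The AMlet estimator of Sardy and Tseng (2004) sorts the sample along each covariate, attaches an orthonormal wavelet basis to each ordering, and solves one $\ell_1$ penalized least squares problem. For $Q=1$ it is the Waveshrink smoother of Donoho and Johnstone (1994).

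Each of the $Q$ bases can represent any vector, and a spike at one observation is sparse in all of them. Nothing in the definition stops the wavelets of one covariate from fitting a feature of another. We call this *cross-talk* and ask how much of it there is. The question matters in practice, because Sardy and Tseng advise selecting covariates with the universal threshold, while their analysis of that threshold assumes that no penalized wavelet is present in any component. Two lines of work come close.

- *Oracle results for additive models.* First-order equivalence with a univariate smoother is known for linear smooth backfitting (Mammen, Linton, and Nielsen, 1999), for two-step procedures (Horowitz, Klemelä, and Mammen, 2006; Gregory, Mammen, and Wahl, 2021) and for isotone backfitting (Mammen and Yu, 2007). Zhang and Wong (2003) reach the univariate Besov rate for each component with a two-step wavelet estimator. For design densities bounded above and below, Ferrere, Gamboa, and Loubes (2026) obtain minimax rates. Jirak, Meister, and Rohde (2026) prove Le Cam equivalence to a white noise model when the density is also known and the Hölder exponent exceeds $(\sqrt5+1)/4$. None of these results covers AMlet.

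- *Lasso theory.* Fast rates and first-order expansions usually rest on restricted eigenvalue conditions (Bickel, Ritov, and Tsybakov, 2009; Bellec and Kuchibhotla, 2019). For AMlet these conditions fail at bounded sparsity, whatever the design. The fast additive rates of Haris, Simon, and Shojaie (2018) concern a different penalty, which contains the smoothness index, and assume a compatibility condition. Sardy and Ma (2022) calibrate a variant of AMlet under the global null and study its selections by simulation.

In this paper we show that, under mild assumptions on a random design, cross-talk is negligible in energy outside boundedly many coarsest and finest levels. The bound involves no smoothness condition and allows unbounded design densities. To our knowledge it is the first risk bound for AMlet, and its leading constant is exact. For independent covariates we then show that exact separation holds for signal-to-noise ratios of smaller order than $\sqrt{\log N}$ and can fail at that order. For Haar wavelets and step functions we compute the probability of failure and give a remedy.

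The main tool is that random orderings form an expander at every large enough constant block size. Our passage from sets to vectors follows Friedman, Kahn, and Szemerédi (1989) and Bilu and Linial (2006). The use of expansion for $\ell_1$ bounds is in the spirit of Berinde et al. (2008), and the results on supports use the primal-dual witness of Wainwright (2009).

Section 2 reviews AMlet. Section 3 bounds the energy of the cross-talk, Section 4 studies exact separation, and Section 5 states what remains open. The proofs are in the Appendix.

## 2 Review of AMlet

### 2.1 Definition

Let $Q\ge2$ be fixed and let $N$ be a power of two. The covariate vectors are i.i.d. with continuous marginals. Since only ranks are used, we take the marginals to be uniform on $[0,1]$. The noise is $\mathrm N(0,\sigma^2I)$, independent of the design, and $\sigma>0$ may depend on $N$. A prime denotes transposition, $\|\cdot\|$ is the Euclidean norm, and "w.h.p." means with probability tending to one.

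We use the periodized orthonormal wavelet transform of full depth, so that only the intercept is unpenalized. We write $f_q$ also for the centered vector of values of the $q$th component, and $f=\sum_qf_q$. Let $\Psi_q$ be the $N\times(N-1)$ matrix of wavelets laid along the ordering of covariate $q$, and let $\Psi=[\Psi_1,\ldots,\Psi_Q]$ have columns $\psi_i$. Put $\gamma_q=\Psi_q'f_q$ and $z=\Psi'\epsilon$. The *AMlet* estimates are $\hat f_q=\Psi_q\hat\gamma_q$ and $\hat f=\sum_q\hat f_q$, where $\hat\gamma$ solves
$$\min_{x}\ \tfrac12\|Y-\Psi x\|^2+\lambda\|x\|_1 .\tag{2}$$
The universal threshold is $\lambda_N=\sigma\sqrt{2\log N}$, and $\|z\|_\infty<\lambda_N$ w.h.p.

The *oracle* applies Waveshrink, with the same threshold, to each $f_q+\epsilon$. Its coefficients and total loss are
$$\tilde\gamma_i=\mathrm{sign}(\gamma_i+z_i)\,(|\gamma_i+z_i|-\lambda)_+,\qquad B=\sum_q\|\tilde f_q-f_q\|^2,$$
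where $\tilde f_q=\Psi_q\tilde\gamma_q$. We put $\tilde f=\sum_q\tilde f_q$. When $|z_i|\le\lambda$, we have $|\tilde\gamma_i-\gamma_i|\le\min(|\gamma_i|,2\lambda)$.

### 2.2 Assumptions

The father wavelet $\phi$ is either Haar's or continuous and compactly supported. Each $\psi_i$ has a *width* $w_i\in\{2,4,\ldots,N\}$, and each covariate has $N/w$ wavelets of width $w$. The constant and the wavelets of width larger than $w$ span a space $\mathcal V_w$, with an orthonormal basis of $N/w$ scaling vectors of width $w$. In rank order, these vectors are the periodizations of $n\mapsto w^{-1/2}\int\phi\{(n+y)/w-k\}\phi(y)\,dy$. A similar formula holds for the wavelets, and two properties follow.

(W1) A wavelet or scaling vector of width $w$ is supported on at most $Lw$ cyclically consecutive ranks, and its entries are at most $L/\sqrt w$ in size. Each rank lies in at most $L$ such supports of a given width. Here $L$ is a constant.

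(W2) For a fixed power of two $m$, a scaling vector of width $w$ differs from its averages over blocks of $m$ consecutive ranks by $o(w^{-1/2})$, uniformly, as $w\to\infty$.

Wavelets sum to zero. Hence, for large $N$, their largest absolute entry is a constant $\mu<1$, attained at a bounded width.

Our assumption on the design is the following.

(A) Each pair $(X_q,X_r)$, $q\neq r$, has a density $c_{qr}\in L^p([0,1]^2)$ for some $p>2$. No nontrivial sum $\sum_qg_q(X_q)$ of centered square integrable functions vanishes almost surely.

The conditional expectation operators are then compact, as in Breiman and Friedman (1985). By the Fredholm alternative there is a $\kappa>0$ with
$$\mathrm{Var}\Big\{\sum_qg_q(X_q)\Big\}\ge\kappa\sum_q\mathrm{Var}\{g_q(X_q)\}.\tag{3}$$
Every nonsingular Gaussian design satisfies (A), because the Gaussian copula density with correlation $\varrho$ lies in $L^p$ for $p<1+1/|\varrho|$. Below, $C$ denotes constants that depend only on $Q$, the wavelet and the design distribution.

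## 3 Cross-talk in energy

By (W1), a centered spike has in each basis a coefficient vector whose $\ell_1$ norm is bounded and is carried mostly by boundedly many wavelets. The difference of two such representations lies in the kernel of $\Psi$. This is why restricted eigenvalues vanish.

Spikes that carry an $\ell_1$ cost lead to Huber's loss (Sardy, Tseng, and Bruce, 2001). Let $h_t(x)=x^2$ for $|x|\le t$ and $h_t(x)=2t|x|-t^2$ otherwise, and put $H_t(u)=\sum_nh_t(u_n)$.

**Theorem 1:** Assume (A). For every $\delta>0$ there is an $M$ such that w.h.p., simultaneously for all centered vectors $f_1,\ldots,f_Q$, all $\lambda\ge(1-1/M)\lambda_N$ and all solutions of (2),
$$\|\hat f-\tilde f\|^2+\sum_qH_\lambda(\hat f_q-\tilde f_q)+\big(\|\hat f-f\|-\sqrt B\big)^2\ \le\ \delta B+M\lambda^2+C\sum_{w_i\le M}\gamma_i^2 .\tag{4}$$

Proof: See Appendices A and B.

Correlation between the covariates enters only through the constants. Since (4) is simultaneous in $\lambda$, it covers the universal rule with any consistent estimate of $\sigma$. The last term cannot be dropped: if $f_1=-f_2$ is a huge spike, AMlet sees only noise.

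Say that a function has *$1/s$-variation* at most $V$ if $\sum_k|g(x_{k+1})-g(x_k)|^{1/s}\le V^{1/s}$ for every increasing sequence $(x_k)$. This includes Hölder functions of exponent $s$ and, for $s=1$, functions of bounded variation. Let $\hat f_q^{\,\flat}$ be $\hat f_q$ clipped to $[-\lambda,\lambda]$.

**Corollary 1:** Assume (A), let $\sigma$ be fixed and $\lambda=\lambda_N$. Fix $s\in(0,1]$ and $V$, and put $r_N=(\log N/N)^{2s/(2s+1)}$. Uniformly over components of $1/s$-variation at most $V$, we have $B/N=O_P(r_N)$ and
$$\frac1N\|\hat f-f\|^2=\frac BN+o_P(r_N),\qquad \frac1N\sum_q\|\hat f^{\,\flat}_q-f_q\|^2=\frac BN+o_P(r_N).$$
If $s\ge1/2$ and $B/\log N\to\infty$ in probability, both losses equal $\{1+o_P(1)\}B/N$.

Proof: See Appendix B.

Thus AMlet adapts, up to a logarithm, to arbitrarily low smoothness, and its leading term is that of $Q$ separate univariate fits.

The randomness of the orderings is essential. Take Haar wavelets, $N=4^k$, fixed $\sigma$, $\lambda=\lambda_N$, and the Hammersley design, in which the second rank is the bit reversal of the first. Its empirical copula tends to independence. Let $g=\pm1$ according to the $k$th binary digit of the first rank. In either basis, $g$ is a sum of $O(\sqrt N)$ wavelets of width at least $\sqrt N$. For $f_1=-f_2=g$, AMlet returns zero w.h.p. The left side of (4) is then of order $N$, while the right side is $O(\sqrt N\log N)$.

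## 4 Exact separation

In this section $\lambda\ge\lambda_N$ and the component functions are nonrandom. Call $\psi_i$ *false* if $\gamma_i=0$. The oracle uses no false wavelet w.h.p., whatever the signal.

### 4.1 Moderate signal-to-noise ratio

**Theorem 2:** Assume (A) with bounded densities $c_{qr}$. Let the components, which may depend on $N$, have total variation at most $V=o(\lambda)$.

(i) The solution of (2) is unique w.h.p. For every $\delta>0$ there is an $M$ such that $\sum_q\|\hat f_q-\tilde f_q\|^2\le\delta B+M\lambda^2$ w.h.p.

(ii) If the covariates are independent, then $\sum_q\|\hat f_q-\tilde f_q\|^2=O_P(\lambda^2N^{-1/3})$. Moreover, w.h.p. $\hat\gamma_i\ne0$ only if $|\gamma_i|>\lambda/8$, so that $\hat f_q=0$ whenever $f_q=0$.

Proof: See Appendix C.

Part (i) needs neither Huber's loss nor clipping. It also shows that, in this regime, the minimum norm refinement AMlet\* of Sardy and Tseng has only the constants to choose. In (ii) with $\lambda=\lambda_N$, the whole discrepancy is smaller than the noise in a single observation, so each component inherits its own oracle error. The condition on $V$ is sharp in order for every wavelet.

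**Proposition 1:** Let $Q=2$, with independent covariates and $f_2=0$. There is a sequence of functions $f_1$ of total variation $4\lambda/\mu$ such that, with probability bounded away from zero, every solution has $\hat f_2\ne0$.

Proof: See Appendix C.

### 4.2 High signal-to-noise ratio

The failure also occurs for fixed step functions. Soft shrinkage leaves a residual of order $\lambda$ next to a large jump. In any other ordering this residual is an isolated spike, which may exceed the threshold. This is a random, local violation of the irrepresentable condition (Zhao and Yu, 2006), and its probability can be computed.

**Theorem 3:** Use Haar wavelets. Let the covariates be independent, and let the components be fixed step functions, possibly zero, with $J$ jumps in all. Let $\mathcal C$ be the event that the solution is unique and uses no false wavelet.

(a) If $\lambda\to0$, then
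$$\mathrm P(\mathcal C)\longrightarrow\Big(\frac{3-\sqrt2}{2}\Big)^{J}.$$
With the complementary limiting probability, every solution uses a false wavelet. If only $f_1$ is nonzero, this is also the limiting probability of selecting an irrelevant covariate.

(b) Give $\psi_i$ the threshold $\lambda_i=\lambda\max(1,\omega/\sqrt{w_i})$, where $\omega\to\infty$ and $\omega\le\log N$. Then, for every sequence of noise levels, $\mathrm P(\mathcal C)\to1$ and $\|\hat\gamma-\gamma\|^2=O_P\{\lambda^2(\omega^2+\log N)\}$.

Proof: See Appendix D.

Each large jump thus produces a false wavelet with probability $(\sqrt2-1)/2\approx0.21$. For the eleven jumps of the `blocks` function, the limit in (a) is about $0.08$. Multiplying the universal threshold by a larger constant does not change it. The thresholds in (b) alter only the $2\log_2\omega$ finest levels, and the backfitting algorithm applies to them unchanged.

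## 5 Conclusion

Although its dictionary has no restricted eigenvalue, AMlet behaves to first order like $Q$ separate Waveshrink fits under (A), provided the finest levels carry little of the signal. For independent covariates, the universal threshold discards irrelevant covariates when the total variation is $o(\sigma\sqrt{\log N})$, and it need not do so for stronger signals.

Several points are not settled here. All losses are computed at the design points. For dependent covariates, we compare the cross-talk with the total oracle loss rather than with that of each component. We do not know whether Huber's loss can be replaced by squared error in Theorem 1. The exact probability and the remedy are proved only for Haar wavelets. Finally, we study the solutions of (2), not the convergence of backfitting when $\sigma$ is re-estimated at each step.

## A Geometry of random orderings

Fix $\eta\in(0,1/4)$ with $2(1-2\eta)^2>1+\mu^2$. Call $\psi_i$ *loud* if $|z_i|>(1-2\eta)\lambda_N$, and *quiet* otherwise. Let $\mathcal U_q(M)$ be the span of the wavelets of covariate $q$ that are loud or have width larger than $M$.

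Let $m\le M$ be powers of two that do not depend on $N$. Cut the $q$th ordering into *$q$-blocks* of $m$ consecutive ranks. The *enlarged support* of a wavelet of covariate $q$ is the union of the $q$-blocks that meet its support. Let $Z_q$ be the union of the enlarged supports of the loud wavelets of covariate $q$ with width at most $M$. The *$q$-cells* are the $q$-blocks outside $Z_q$ and the singletons in $Z_q$.

For a vector $u$ attached to covariate $q$, let $u^*$ be the step function on $[0,1]$ that lists its entries in the $q$th order. The same notation is used for sets.

**Lemma 1:** W.h.p., $|Z_q|=o(N)$, the sets $Z_q$ are disjoint, and for $r\ne q$ no $r$-block contains two points of $Z_q$.

Proof: Call two observations *close* in a covariate if their ranks differ cyclically by at most $(L+2)M$. W.h.p. their values then differ cyclically by at most $h=O(\log N/N)$. The expected number of pairs within $h$ in two given covariates is at most $4N^2h^2\|c_{qr}\|_2^2=O(\log^2N)$.

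Call a wavelet of width at most $M$ *bad* if its enlarged support contains two observations that are close in a second covariate. There are $O_P(\log^2N)$ bad wavelets. Given the design, a wavelet is loud with probability at most $2N^{-1/2}$. So w.h.p. no bad wavelet is loud, and $|Z_q|=O_P(\sqrt N)$.

Two distinct wavelets of width at most $M$ that are not bad either are orthogonal or share at most one point. Hence $|\psi_i'\psi_j|\le\mu^2$. By considering $z_i\pm z_j$, both are loud with probability at most $4N^{-2(1-2\eta)^2/(1+\mu^2)}=o(1/N)$. Only $O(N)$ pairs have enlarged supports that meet a common block of some covariate, so w.h.p. no such pair is loud. Any failure of the last two assertions would produce a loud bad wavelet or such a loud pair. □

**Lemma 2:** For every $\delta>0$ there is a $\rho\in(0,1/2)$ with the following property. For every $\delta_1>0$, every large enough $m$ and every $M\ge m$, w.h.p. all unions $I_q$ of $q$-cells and $I_r$ of $r$-cells, $q\ne r$, satisfy
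$$|I_q\cap I_r|\le\delta(|I_q|+|I_r|)\quad\text{if }|I_q|,|I_r|\le\rho N,\tag{5}$$
$$\Big|\frac{|I_q\cap I_r|}{N}-\iint_{I_q^*\times I_r^*}c_{qr}\Big|\le\delta_1.\tag{6}$$

Proof of (5): Put $\beta=1/2-1/p$ and $K=10/\beta$, and fix a power of two $m_1\ge(K+1)/\delta$. For $1\le k\le N/2$, put $x=k/N$ and $\ell=2k\log(e/x)\ge2\log N$. Let $\mathcal G_k$ be the class of unions of at most $k$ intervals with endpoints in $N^{-1}\mathbb Z$. It has at most $e^\ell$ members.

By Chernoff's bound, a set of measure at least $16\ell/N$ receives fewer than half its expected number of observations with probability at most $e^{-2\ell}$. So w.h.p. this happens for no $k$ and no member of $\mathcal G_k$.

A union of at most $k$ blocks of size $m_1$ corresponds to at most $k$ intervals of covariate values. Their inner approximation in $\mathcal G_k$ contains at most $km_1$ observations, so its measure is at most $\max(2km_1,16\ell)/N$. The outer approximation therefore has measure at most $36m_1x\log(e/x)$.

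By Hölder's inequality, the product of two members of $\mathcal G_k$ of this measure receives on average at most
$$N\|c_{qr}\|_p\{36m_1x\log(e/x)\}^{2-2/p}\le kx^\beta$$
observations, provided $x\le x_0$ for some $x_0=x_0(m_1)\le1/e$. It receives $Kk$ or more with probability at most $(ex^\beta/K)^{Kk}\le x^{10k}$. There are at most $e^{2\ell}\le x^{-8k}$ such products, and $\sum_{k\le x_0N}(k/N)^{2k}\to0$.

Hence, w.h.p., two unions of at most $k\le x_0N$ blocks of size $m_1$ share fewer than $Kk$ points. Take $\rho=\min(m_1x_0,1/4)$ and $m\ge m_1$. The parts of $I_q$ and $I_r$ outside $Z_q$ and $Z_r$ share at most $(K/m_1)(|I_q|+|I_r|)$ points. By Lemma 1, the remaining parts add at most $(|I_q|+|I_r|)/m$.

Proof of (6): By Lemma 1 we may discard $Z_q$ and $Z_r$. Then $I_q$ consists of the observations whose $q$th covariate lies in a union $I_q^\circ$ of at most $N/m$ intervals. Products of two such unions cut at most $(em)^{4N/m}$ subsets out of $N$ points. By the Vapnik–Chervonenkis inequality (Devroye, Györfi, and Lugosi, 1996, Theorem 12.5), the empirical and true probabilities of some product differ by more than $\delta_2$ with probability at most $8(em)^{4N/m}e^{-N\delta_2^2/32}$. This tends to zero if $m$ is large.

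Let $c^R$ be the average of $c_{qr}$ over the squares of an $R\times R$ grid, where $R$ is a power of two with $\|c_{qr}-c^R\|_2\le\delta_1/4$. Apply the same bound to strips, and use the Glivenko–Cantelli theorem. In each of the $R$ grid intervals, the measures of $I_q^\circ$ and $I_q^*$ then differ by at most $\delta_2+o(1)$. So the integrals of $c^R$ over $I_q^\circ\times I_r^\circ$ and $I_q^*\times I_r^*$ differ by at most $2R\delta_2+o(1)$. Take $\delta_2=\delta_1/(8R)$. □

**Lemma 3:** For every $\delta>0$, every large enough $m$ and every $M\ge m$, w.h.p.
$$\Big|u'v-N\iint c_{qr}(x,y)u^*(x)v^*(y)\,dx\,dy\Big|\le\delta\|u\|\|v\|$$
for all $q\ne r$, all $u$ constant on $q$-cells and all $v$ constant on $r$-cells.

Proof: Let $\|u\|^2=\|v\|^2=N$. Use (5) with $\delta^2$ in place of $\delta$, and put $\tau=\rho^{-1/2}$ and $T=\tau/\delta$. Write $a_n\le b_n$ for the ordered pair $|u_n|,|v_n|$. If $b_n>T$, then either $a_n\le\delta b_n$, or $a_n>\tau$ and $a_nb_n\le a_n^2/\delta$. The level sets of $|u|$ and $|v|$ above $\tau$ have at most $\rho N$ points. Integrating (5) over the levels gives $\sum_{a_n>\tau}a_n^2\le2\delta^2N$.

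Setting to zero the entries of $u$ and $v$ that exceed $T$ in size thus changes $u'v$ by at most $4\delta N$. By Hölder's inequality it changes the double integral by at most $2\|c_{qr}\|_p\,\delta^{1-2/p}$. For the truncated vectors, integrating (6) over the levels bounds the difference by $4T^2\delta_1N$. Take $\delta_1=\delta/T^2$ and rename $\delta$. □

Let $\bar u$ denote the mean of $u$. By Lemma 3 and (3), if $m$ is large then w.h.p. all vectors $u_q$ constant on $q$-cells satisfy
$$\Big\|\sum_qu_q\Big\|^2\ge\frac\kappa2\sum_q\|u_q-\bar u_q\|^2.\tag{7}$$

We use the following elementary facts, where $H_\infty=\|\cdot\|^2$. The function $h_t$ is convex, and $\min(x^2,t|x|)\le h_t(x)\le\min(x^2,2t|x|)$. For $a\ge1$ we have $h_t(ax)\le a^2h_t(x)$, so $H_t(u+v)\le2H_t(u)+2H_t(v)$. Also, $|xy|\le ah_t(x)+y^2/a$ whenever $|y|\le at$. Finally, by Jensen's inequality, a matrix whose absolute row and column sums are at most $\delta\le1$ multiplies $H_t$ by at most $\delta$.

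Let $A_q$ be the operator that averages over $q$-cells, and let $\Pi$ project on $\mathcal V_M$ in the $q$th ordering. If $a\in\mathcal U_q(M)$, then $a-\Pi a$ is supported in $Z_q$, so $a-A_qa=(I-A_q)\Pi a$. By (W1) and (W2), the absolute row and column sums of $(I-A_q)\Pi$ tend to zero as $M\to\infty$. Hence, given $m$ and $\delta$, every large enough $M$ satisfies
$$H_t(a-A_qa)\le\delta H_t(a)\qquad\text{for all }a\in\mathcal U_q(M),\ 0<t\le\infty.\tag{8}$$

The next lemma replaces the restricted eigenvalue condition.

**Lemma 4:** There is a constant $M_0$ such that, w.h.p., $\sum_qH_t(a_q)\le CH_t(\sum_qa_q)$ for all $0<t\le\infty$ and all $a_q\in\mathcal U_q(M_0)$.

Proof: It suffices to prove the inequality for centered vectors $u_q$ constant on $q$-cells, with some fixed $m$ and a constant that does not depend on $M$. One then applies it to $u_q=A_qa_q$ and absorbs the errors by (8).

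Put $u=\sum_qu_q$. Since $H_t(v-\bar v)\le4H_t(v)$, we may add to the $u_q$ constants that sum to zero, and so assume that $u_1,\ldots,u_{Q-1}$ have median zero. Let $y_n$ and $y_n^-$ be the largest and second largest of the $|u_q(n)|$. Then $y\le|u|+Qy^-$.

Use (5) with a small $\delta$ that depends only on $Q$ and $\kappa$. Choose $\tau\ge0$ with $\#\{y>\tau\}\le\rho N\le\#\{y\ge\tau\}$, and put $T=2Q\tau$. For $x\ge\tau$, (5) gives $\#\{y^->x\}\le Q^2\delta\,\#\{y>x\}$. Hence
$$\#\{y>x\}\le\#\{|u|>x/2\}+Q^2\delta\,\#\{y>x/(2Q)\},\qquad x\ge T.\tag{9}$$
Integrating against $dh_t(x)$ yields
$$H_t(y)\le Nh_t(T)+4H_t(u)+4Q^4\delta H_t(y).$$
It remains to show that $Nh_t(T)\le CH_t(u)$ when $T>0$.

Let $g_q$ be $u_q$ clipped to $[-T,T]$, and put $\Gamma=\sum_q\|g_q\|^2\ge\tau^2\#\{y\ge\tau\}$. For $q<Q$ the vector $g_q$ has median zero, so $\|g_q\|^2\le2\|g_q-\bar g_q\|^2$. By (7), and the triangle inequality for $g_Q$, we get $\Gamma\le C_1\|\sum_qg_q\|^2$, where $C_1$ depends only on $Q$ and $\kappa$.

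Now $\sum_qg_q$ equals $u$ where $y\le T$, and is bounded by $QT$ everywhere. With (9) at $x=T$, this gives
$$\Big\|\sum_qg_q\Big\|^2\le5Q^2\sum_n\min(u_n^2,T^2)+4Q^6\delta\,\Gamma .$$
For small $\delta$ we conclude that $\rho NT^2\le4Q^2\Gamma\le C\sum_n\min(u_n^2,T^2)$. Since $\min(x^2/T^2,1)\,h_t(T)\le h_t(x)$, the claim follows. □

**Lemma 5:** For every $\delta\in(0,1)$ there are $M_1\ge M_0$ and $C_\delta$ such that w.h.p.
$$|a'b|\le C\delta\{H_t(a)+\|b\|^2\}+C_\delta\|\Psi_r'b\|_\infty^2$$
for all $q\ne r$, all $0<t\le\infty$, all $a\in\mathcal U_q(M_1)$ and all $b\in\mathcal U_r(M_1)$ with $\|b\|_\infty\le\delta t$.

Proof: Take $m$ from Lemma 3, and $M_1$ such that (8) holds with $\delta^2$. Let $g$ be $A_qa$ clipped to $[-t,t]$. Both $\|g\|^2$ and $t\|A_qa-g\|_1$ are at most $H_t(a)$. Therefore
$$|(a-A_qa)'b|\le\delta^{-1}H_t(a-A_qa)+\delta\|b\|^2\le\delta H_t(a)+\delta\|b\|^2,\qquad|(A_qa-g)'b|\le\delta H_t(a).$$

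Choose $R$ with $\|c_{qr}-c^R\|_2\le\delta$, and let $b^R$ be the average of $b$ over $R$ equal groups of consecutive $r$-ranks. Copula densities define operators of norm one on $L^2$, and $\|b-A_rb\|\le\delta\|b\|$. Lemma 3 thus gives
$$|g'b|\le\|g\|\,(4\delta\|b\|+\|b^R\|).$$
By (W1), the normalized indicator of a group has at most $C$ nonzero coefficients of width $w$, each at most $C\sqrt{wR/N}$ in size. So the wavelets of width at most $N/R_1$ contribute at most $CR\|b\|/\sqrt{R_1}$ to $\|b^R\|$. The fewer than $R_1$ other wavelets contribute at most $\sqrt{R_1}\|\Psi_r'b\|_\infty$. Take $R_1$ large. □

## B Proofs of Theorem 1 and Corollary 1

Work on the events of Lemmas 4 and 5 and on $\|z\|_\infty\le\lambda_N$. Put $t=\lambda/\sqrt{M_1}$, and let $M\ge\max(M_1,1/\eta)$ be a large power of two. Write $\gamma=\gamma^c+\gamma^f$, where $\gamma^f$ collects the widths up to $M$. Let $\gamma^\circ$ be the soft-shrunken version of $\gamma^c+z$, and put
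$$e=\gamma^\circ-\gamma^c,\quad b_q=\Psi_qe_q,\quad D=\hat\gamma-\gamma^\circ,\quad d_q=\Psi_qD_q,\quad d=\sum_qd_q .$$

Always $|e_i|\le3\lambda$. If $w_i\le M$, then $|e_i|\le2\lambda/M$, and $e_i=0$ unless $\psi_i$ is loud. Hence $b_q\in\mathcal U_q(M_1)$. By (W1), $\|b_q\|_\infty\le C\lambda/\sqrt M\le\delta t$ when $M$ is large.

The Karush–Kuhn–Tucker conditions read
$$\Psi'\Big(\Psi\gamma^f+\epsilon-\sum_qb_q-d\Big)=\lambda\hat s,\qquad z-e=\lambda s^\circ,$$
where $\hat s$ and $s^\circ$ are subgradients of the $\ell_1$ norm at $\hat\gamma$ and $\gamma^\circ$. Subtract them and multiply by $D'$. Every term $\lambda D_i(\hat s_i-s_i^\circ)$ is nonnegative. For a quiet wavelet of width at most $M$, it is at least $(\lambda-|z_i|)|D_i|\ge\eta\lambda|D_i|$. Let $\Lambda$ be the sum of $\lambda|D_i|$ over these wavelets. Then
$$\tfrac12\|d\|^2+\eta\Lambda\le\tfrac Q2\|\gamma^f\|^2+\sum_{q\ne r}|d_q'b_r|.\tag{10}$$

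Split $d_q=a_q+v_q$, where $v_q$ collects the quiet wavelets of width at most $M_1$ and $a_q\in\mathcal U_q(M_1)$. Since $\|\psi_i\|_1\le C\sqrt{w_i}$, we have $t\|v_q\|_1\le C\Lambda$. Hence $H_t(v_q)\le C\Lambda$ and $|v_q'b_r|\le C\delta\Lambda$. Lemma 4 gives
$$\sum_qH_t(a_q)\le CH_t\Big(d-\sum_qv_q\Big)\le C(\|d\|^2+\Lambda).$$
By Lemma 5, the last sum in (10) is at most $C\delta(\|d\|^2+\Lambda+\|e\|^2)+CC_\delta\lambda^2$. For small $\delta$, therefore,
$$\|d\|^2+\Lambda\le C(\delta\|e\|^2+C_\delta\lambda^2+\|\gamma^f\|^2).$$

Now split $d_q$ at $M_0$ instead of $M_1$, and apply Lemma 4 with $t=\lambda$. This gives $\sum_qH_\lambda(d_q)\le C(\|d\|^2+\Lambda)$, with $C$ independent of $\delta$. Lemma 5 with $t=\infty$ also gives
$$\Big(\Big\|\sum_qb_q\Big\|-\|e\|\Big)^2\le\sum_{q\ne r}|b_q'b_r|\le C(\delta\|e\|^2+C_\delta\lambda^2).$$
Finally, $\|\tilde\gamma-\gamma^\circ\|\le\|\gamma^f\|$ and $\|e-(\tilde\gamma-\gamma)\|\le2\|\gamma^f\|$. The triangle inequality yields (4), after renaming $\delta$ and enlarging $M$. □

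For the corollary, constants may also depend on $V$, $s$ and $\sigma$. A coefficient of width $w$ is at most $C\sqrt w$ times the oscillation of the component on its support. Hence $\sum_{w_i=w}|\gamma_i|^{1/s}\le Cw^{1/(2s)}$, and
$$\sum_{w_i=w}\gamma_i^2\le Cw(N/w)^{(1-2s)_+}.$$
The last term of (4) is thus $O(N^{(1-2s)_+})=o(Nr_N)$, and it is bounded if $s\ge1/2$.

Next, $B\le4\sum_i\min(\gamma_i^2,\lambda^2)$ w.h.p. Width $w$ contributes at most $C\lambda^2N/w$. It also contributes at most $CN(w/N)^{2s}$ if $s\le1/2$, and at most $C\lambda^{2-1/s}w^{1/(2s)}$ if $s\ge1/2$. Summing the smaller bound over dyadic $w$ gives $B\le CNr_N$.

Lastly, $\|\tilde f_q-f_q\|_\infty\le C\sum_w\min(1,\lambda/\sqrt w)\le C\log\lambda$. So $\|\tilde f_q\|_\infty\le\lambda$ for large $N$, and $\|\hat f_q^{\,\flat}-\tilde f_q\|^2\le2H_\lambda(\hat f_q-\tilde f_q)$. All the claims follow from (4), since $\delta$ is arbitrary. □

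## C Proofs of Theorem 2 and Proposition 1

Rescale so that $\lambda=1$; then $\sigma\le(2\log N)^{-1/2}$. We allow thresholds $\lambda_i\ge1$. Let $W$ be the largest power of two not exceeding $N^{2/5}$. Call a wavelet *narrow* if its width is at most $W$, and *wide* otherwise. Put $G=\Psi'\Psi-I$, whose diagonal blocks vanish.

Suppose that the criterion, restricted to vectors supported in a set $S$, has a unique minimizer $\gamma^\bullet$. For $i\notin S$, the correlation of $\psi_i$ with the residual is
$$\pi_i=\gamma_i+z_i-\{G(\gamma^\bullet-\gamma)\}_i .$$
All solutions of the full problem have the same residual. So if $|\pi_i|<\lambda_i$ for all $i\notin S$, then $\gamma^\bullet$ is the only solution. If some $|\pi_i|>\lambda_i$, no solution is supported in $S$.

Let $\gamma^\circ$ be the oracle set to zero outside $S$, and put $e=\gamma^\circ-\gamma$ and $D=\gamma^\bullet-\gamma^\circ$. Subtracting the optimality conditions as before gives
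$$\|\Psi D\|^2\le-D'Ge.\tag{11}$$

**Lemma 6:** (a) If the $c_{qr}$ are bounded, then w.h.p., for all narrow $i$ and $j$ and all vectors $x$,
$$|G_{ij}|\le\frac C{\sqrt{w_iw_j}},\qquad\Big|\sum_{k\ \rm wide}G_{ik}x_k\Big|\le\frac{C\|x\|}{\sqrt W}.$$

(b) Let the numbers $a_i\le1/4$ depend only on the design, with at most $\sqrt N$ of them above $1/\log N$. Then w.h.p. $|z_i|+a_i<1$ for all $i$.

(c) Let the covariates be independent, and let $S$ depend only on their order statistics. Suppose that $|S|$ and $\sum_{S}\min(\gamma_j^2,\lambda_j^2)+\sum_{S^c}\gamma_j^2$ are $O(N^{1/3})$. Then $\|D\|=O_P(N^{-1/6})$. Moreover, w.h.p. $\gamma^\bullet$ is unique and $|\pi_i|\le|\gamma_i|+0.85$ for all wide $i\notin S$.

Proof: (a) W.h.p., any $LW$ cyclically consecutive order statistics span an arc of length at most $2LW/N$. The expected number of 7-tuples that are this close in two covariates is $O\{N(W^2/N)^6\}=o(1)$. So two supports of width at most $W$ from different covariates share at most six observations, which gives the first bound. A narrow $\psi_i$ meets at most $Cw_i$ scaling vectors of width $W$ of another covariate, with inner products at most $C/\sqrt{w_iW}$. Its projection on their span thus has norm at most $C/\sqrt W$.

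(b) Given the design, the failure probability is at most $2\sqrt N\,N^{-9/16}+C/\sqrt{\log N}$.

(c) Condition on the order statistics. The orderings are then independent and uniform. If $\psi_i$ belongs to covariate $q$ and $b$ is a centered vector independent of the $q$th ordering, then $\mathrm E\{(\psi_i'b)^2\mid b\}=\|b\|^2/(N-1)$. For $r\ne q$, this applies to the wavelets of covariate $r$. It also applies to $b=\Psi_re_r$, whose squared norm is $O(N^{1/3})$ when $\|\Psi_r'\epsilon\|_\infty\le1$.

Hence the squared Frobenius norm of $G_{SS}$ and $\|(Ge)_S\|^2$ are both $O_P(N^{-1/3})$. This gives uniqueness and, by (11), the bound on $D$. Likewise $\sum_{i\ \rm wide}(Ge)_i^2=O_P(N^{1/3}/W)=o_P(1)$. There are $O(N^{3/5})$ wide wavelets and $0.8^2>3/5$, so w.h.p. they all have $|z_i|\le0.8$. □

**Proof of Theorem 2.** After rescaling, $V\to0$. Put $\zeta_j=\min(|\gamma_j|,1)$. Bounded variation gives $\sum_{w_j=w}|\gamma_j|\le CV\sqrt w$. Hence $\sum_j\zeta_j\le C\sum_w\min(N/w,\sqrt w)\le CN^{1/3}$.

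For narrow $i$, put $\nu_i=\sum_{j\ \rm narrow}|G_{ij}|\zeta_j$. By Lemma 6(a) and (W1), width $w$ contributes at most $C\min(V/\sqrt{w_i},\sqrt{w_i/w})$ to $\nu_i$. Therefore $\max_i\nu_i\le CV\log(2/V)\to0$. Since $\sum_i|G_{ij}|\le C\sqrt{w_j}$, we also have $\sum_i\nu_i\le CW$. Lemma 6(b) thus applies to
$$a_i=\zeta_i+24\nu_i+CN^{-1/30},\qquad i\text{ narrow with }|\gamma_i|\le1/8,$$
with $a_i=0$ for the other indices. In particular, the oracle vanishes at these narrow indices w.h.p.

(i) Let $S$ consist of the wide wavelets and the narrow ones with $|\gamma_i|>1/8$. The latter have width at least $1/(CV^2)>M_0$. By Lemma 4 with $t=\infty$, $\|x\|^2\le C\|\Psi x\|^2$ for $x$ supported in $S$, so $\gamma^\bullet$ is unique. Since $|e_j|\le2\zeta_j$ and $\|G\|\le Q$, (11) shows that $e^\bullet=\gamma^\bullet-\gamma$ has norm at most $CN^{1/6}$.

Let $\theta$ be the maximum of $|(Ge^\bullet)_i|$ over narrow $i$. For $j\in S$, the coefficient $\gamma_j^\bullet$ is the soft-shrunken value of $\gamma_j+z_j-(Ge^\bullet)_j$. So $|e_j^\bullet|\le2+\theta\le8(2+\theta)\zeta_j$ for narrow $j\in S$, while $|e_j^\bullet|=\zeta_j$ for $j\notin S$. By Lemma 6(a),
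$$|(Ge^\bullet)_i|\le CN^{-1/30}+8(2+\theta)\nu_i\qquad\text{for narrow }i.$$
Since $\max_i\nu_i\to0$, this forces $\theta\le1$ for large $N$. Then $|\pi_i|\le|z_i|+a_i<1$ outside $S$, and $\gamma^\bullet$ is the unique solution.

Both $\hat\gamma$ and $\tilde\gamma$ are supported in $S$, so $\|\hat\gamma-\tilde\gamma\|^2\le C\|\hat f-\tilde f\|^2$. Apply Theorem 1, whose last term now tends to zero.

(ii) Take $S=\{i:|\gamma_i|>1/8\}$, to which Lemma 6(c) applies. Outside $S$, wide indices have $|\pi_i|\le1/8+0.85<1$. Narrow ones have
$$|\pi_i|\le\zeta_i+|z_i|+2\nu_i+CN^{-1/30}+Q\|D\|,$$
which is below one w.h.p. by the choice of the $a_i$, with a larger $C$. So $\hat\gamma=\gamma^\bullet$. Also $\tilde\gamma=\gamma^\circ$ w.h.p., and the bound on $D$ completes the proof. □

**Proof of Proposition 1.** Let $f_1$ be $2/\mu$ times the indicator of $[1/2,1/2+1/N]$. Fix a width $K$ at which all wavelet entries are at most $\mu/2$ in size. The following three events hold together with probability bounded away from zero, because a binomial rank is asymptotically uniform modulo any fixed integer.

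- Exactly one observation $n$ falls in the interval.
- The wavelets of width $K$ of covariate 1 satisfy $\sum_i\psi_i(n)^2\ge1/K$, which is the average of this sum over positions.
- Some wavelet $\psi$ of covariate 2, of bounded width, has $|\psi(n)|=\mu$.

A solution with $\hat f_2=0$ has the centered residual $r=\sum_i\mathrm{clip}(\gamma_i+z_i)\psi_i$. Here the sum is over covariate 1, clipping is to $[-1,1]$, and $\gamma_i=2\psi_i(n)/\mu$. The noise changes any given entry of $r$ by $O_P(\sigma)$. Each term $\mathrm{clip}(\gamma_i)\psi_i(n)$ is at least $\psi_i(n)^2/\mu$, and at least twice that at width $K$. Hence $\mu r(n)\ge1+1/K-o_P(1)$.

The noiseless residual has bounded norm, and the other points in the support of $\psi$ have uniformly random first ranks. So $r=o_P(1)$ at these points. Thus $|\psi'r|\ge1+1/K-o_P(1)$, which contradicts optimality. □

## D Proof of Theorem 3

We keep the notation of Appendix C, let constants depend on $J$, and treat (a) as the case $\omega=1$. Let $S=\{i:\gamma_i\neq0\}$. It contains at most $J$ wavelets of each width, so Lemma 6(c) applies and no wide false wavelet violates its constraint. W.h.p. $\gamma^\circ=\tilde\gamma$ and $|e_j|\le2\lambda_j$ on $S$. Hence $\|e\|^2\le C(\omega^2+\log N)$, which gives the error bound in (b) once $\mathrm P(\mathcal C)\to1$ is known.

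*Reduction to the finest levels.* Fix a large power of two $K$, and let $u_r$ be the part of $f_r-\tilde f_r$ made of widths up to $K$. For a narrow false wavelet $\psi_i$ of covariate $q$, Lemma 6 gives w.h.p.
$$\Big|\pi_i-z_i-\sum_{r\ne q}\psi_i'u_r\Big|\le\lambda_ia_i,\qquad a_i=CN^{-1/30}+\frac2{\lambda_i}\sum_{j\in S,\ K<w_j\le W}\lambda_j|G_{ij}|\le\frac C{\sqrt K}+o(1).$$
The last sum vanishes for all but $O(W\log N)$ indices $i$. By Lemma 6(b), w.h.p. $|\pi_i|<\lambda_i$ unless $\psi_i$ is *exposed*, meaning that it meets a wavelet of $S$ of width at most $K$ from another covariate.

These wavelets of $S$ cover at most $JK$ observations, whose ranks in the other orderings are uniformly random. So w.h.p. each exposed wavelet is false and meets only one such observation $n$, coming from a single covariate $r$. There are $O(\log N)$ exposed wavelets, so their $z_i$ are uniformly $o_P(1)$. For them,
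$$\frac{|\pi_i|}{\lambda_i}=\frac{|u_r(n)|}{\max(\sqrt{w_i},\omega)}+O(K^{-1/2})+o_P(1).\tag{12}$$

*The residual near a jump.* Number the ranks from zero, and let $t$ be the first rank to the right of a jump, which we take to be upward. Let $\xi_l(n)=\pm1$ according as the $l$th lowest binary digit of rank $n$ is 1 or 0. Orient the Haar wavelets of width $2^l$ so that they equal $2^{-l/2}\xi_l(n)$ on their supports. The one that contains $t$ has a positive coefficient if $2^l\nmid t$, and a zero coefficient otherwise.

Modulo $K$, the ranks $t$ of the $J$ jumps are asymptotically independent and uniform. Indeed, within one covariate their increments are multinomial, so each nontrivial Fourier coefficient is the $N$th power of a fixed number of modulus less than one. Different covariates are independent.

*Part (a).* After rescaling, the jumps tend to infinity. The nonzero coefficients of $u_r$ at an upward jump are therefore $1+o_P(1)$. By (12) with $w_i=2$, a constraint is violated exactly when $\max_n|u_r(n)|>\sqrt2$ at some jump, up to errors that vanish as $N\to\infty$ and then $K\to\infty$. In this limit the digits of $t$ are independent fair signs.

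Put $Z=\sum_{l\ge3}2^{-l/2}\xi_l(t)$ and $b=(1+\sqrt2)/2$. Separating odd and even $l$ shows that $Z$ is the sum of independent uniform variables on $[-2^{-1/2},2^{-1/2}]$ and $[-1/2,1/2]$. Thus $|Z|\le b$, and
$$\mathrm P(Z>b-y)=\frac{y^2}{2\sqrt2},\qquad0\le y\le1.$$
Points that receive only widths $8$ and above have $|u_r|\le b<\sqrt2$. Put
$$p_0=\mathrm P(Z>\sqrt2-1/2)=\frac{(1-2^{-1/2})^2}{2\sqrt2}.$$
There are three cases.

- If $t$ is odd, take $\xi_2(t)=1$ by symmetry. The pair containing the jump has the values $\pm2^{-1/2}+1/2+Z$, and the other pair in its block of four has the value $-1/2+Z$. A violation occurs if $Z>b-1$ or $Z<1/2-\sqrt2$. This has probability $1/(2\sqrt2)+p_0$.
- If $t\equiv2\pmod4$, the block of four has the values $\pm1/2+Z$. A violation has probability $2p_0$.
- If $t\equiv0\pmod4$, there is no violation.

Equality with $\sqrt2$ has probability zero, so the vanishing errors are harmless. One jump causes a violation with limiting probability
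$$\frac12\Big(\frac1{2\sqrt2}+p_0\Big)+\frac14\cdot2p_0=\frac{\sqrt2-1}2 .$$
Independence of the jumps gives the formula. If only $f_1$ is nonzero, a solution that omits all other covariates equals the oracle, which is supported in $S$ w.h.p. This proves the last assertion of (a).

*Part (b).* For large $N$, $\lambda_j=\omega/\sqrt{w_j}$ at all widths up to $K$. Up to $o_P(1)$, the coefficients of $u_r$ at an upward jump lie in $[0,\lambda_j]$. Hence
$$u_r(n)/\omega=\sum_l\theta_l\,2^{-l}\xi_l(n)+o_P(1),\qquad0\le\theta_l\le1.$$
If $n$ is not in the same pair as $t$, then $\theta_1=0$ and the sum is at most $1/2$ in size. Otherwise $\xi_l(n)=\xi_l(t)$ for $l\ge2$. The sum is then at most $1-2^{-k}$ in size, provided $\xi_2(t),\ldots,\xi_k(t)$ are not all equal. This proviso fails with limiting probability $2^{2-k}$.

Choose $K\ge2^k$ so large that the error $O(K^{-1/2})$ in (12) is below $2^{-k-1}$. Then $\liminf\mathrm P(\mathcal C)\ge1-J2^{2-k}$, and $k$ is arbitrary. □

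## References

Bellec, P. C. and Kuchibhotla, A. K. (2019). First order expansion of convex regularized estimators. *Advances in Neural Information Processing Systems* **32**.

Berinde, R., Gilbert, A. C., Indyk, P., Karloff, H., and Strauss, M. J. (2008). Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Proceedings of the 46th Allerton Conference*.

Bickel, P. J., Ritov, Y., and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Annals of Statistics* **37**, 1705–1732.

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* **26**, 495–519.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *Journal of the American Statistical Association* **80**, 580–598.

Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition.* New York: Springer.

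Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425–455.

Ferrere, B., Gamboa, F., and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

Friedman, J., Kahn, J., and Szemerédi, E. (1989). On the second eigenvalue in random regular graphs. *Proceedings of the 21st ACM Symposium on Theory of Computing*, 587–598.

Gregory, K., Mammen, E., and Wahl, M. (2021). Statistical inference in sparse high-dimensional additive models. *Annals of Statistics* **49**, 1514–1536.

Haris, A., Simon, N., and Shojaie, A. (2018). Wavelet regression and additive models for irregularly spaced data. *Advances in Neural Information Processing Systems* **31**.

Horowitz, J., Klemelä, J., and Mammen, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12**, 271–298.

Jirak, M., Meister, A., and Rohde, A. (2026). Asymptotic equivalence for nonparametric additive regression. arXiv:2602.10274.

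Mammen, E., Linton, O., and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Annals of Statistics* **27**, 1443–1490.

Mammen, E. and Yu, K. (2007). Additive isotone regression. arXiv:0709.0888.

Sardy, S. and Ma, X. (2022). Sparse additive models in high dimensions with wavelets. arXiv:2207.04083.

Sardy, S. and Tseng, P. (2004). AMlet, RAMlet, and GAMlet: automatic nonlinear fitting of additive models, robust and generalized, with wavelets. *Journal of Computational and Graphical Statistics* **13**, 283–309. We refer to the manuscript version, entitled *AMlet and GAMlet*.

Sardy, S., Tseng, P., and Bruce, A. G. (2001). Robust wavelet denoising. *IEEE Transactions on Signal Processing* **49**, 1146–1152.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Annals of Statistics* **13**, 689–705.

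Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* **55**, 2183–2202.

Zhang, S. and Wong, M.-Y. (2003). Wavelet threshold estimation for additive regression models. *Annals of Statistics* **31**, 152–173.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* **7**, 2541–2563.
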